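# How Large Must Random Attention Be to Model a Sequence? A Square-Root Law for Frozen Token Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

MixiT, introduced by Dong, Noci, Khodak and Li, is a transformer whose attention matrices are drawn at random and never trained. We determine, up to logarithmic factors, how much the best choice of its remaining weights can improve on a bigram language model. At width $n$, depth $L$, sequence length $m$ and logarithmic precision, the improvement in log perplexity is
$$\widetilde\Theta\Big(\min\Big\{1,\sqrt{n^2L/m}\Big\}\Big).$$
This holds for any number of heads and for every exponentially forgetting stationary source that is not itself a bigram source. Well below $n^2L=m$, no training procedure takes MixiT beyond the bigram loss. Well above it, MixiT can reach the entropy rate. The obstruction is a blind spot: unless the number of trainable bits times $nL$ is nearly $m^2$, a typical position cannot read the tokens just before it. The matching construction uses other positions as relays that cancel the random interference. For small head dimension, we also determine MixiT's effective context window and how many tokens it can copy.

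## 1 Introduction

Much of a transformer can be left at random initialization without destroying its abilities [1, 2]. Dong et al. [1] ask whether random attention is sufficient for sequence modeling. Their sharpest test is MixiT, in which each attention matrix is a frozen Gaussian perturbation of the identity, while the embeddings, value maps and MLPs are trained. MixiT matches a standard transformer on several algorithmic tasks but falls behind on language modeling. They attribute this gap to the absence of input-dependent circuits, and suggest that for many other tasks the particular form of the mixing does not matter.

MixiT gives up two things at once: its attention cannot depend on the input, and it cannot be chosen. Known lower bounds for restricted attention exploit the first restriction, or a small recurrent state [3–6]. This paper determines the cost of the second.

The difficulty is that the trainable weights are selected *after* the random matrices are drawn. They can encode information about those matrices and use it, over many nonlinear layers, to undo the mixing. A calculation at initialization therefore says nothing about the trained model. We show that such compensation is possible, and find how far it can go.

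Our contributions are as follows.

- We prove a square-root law for the optimal log perplexity of MixiT. It has a transition from the bigram entropy to the entropy rate at $n^2L\approx m$ (Theorem 4.1).
- We prove that every causal network built on this attention has a blind spot, whatever its token-wise layers are. The bound depends on those layers only through their number of trainable bits (Theorem 4.2).
- We construct weights, within the Llama block used in [1], that route tokens through random attention. At constant depth, width $\widetilde O(\sqrt m)$ yields a previous-token head, and this is optimal up to logarithms.
- For small heads, we show that the effective context window is $\widetilde\Theta(n^2L/m)$ above the transition, and that the copying capacity is $\widetilde\Theta(n\sqrt{mL})$ below it (Theorems 4.3 and 4.4).

## 2 Models Specification

The model has sequence length $m$, width $n$, depth $L$, head dimension $n_h$ dividing $n$, and a fixed vocabulary $[V]$. Numbers of precision $p$ lie in $\mathbb F_p=2^{-p}\mathbb Z\cap[-2^p,2^p]$, and $[\cdot]_p$ rounds each coordinate to this set. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. We write
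$$T=nL,\qquad \eta=n^2L/m .$$

**Random static attention.** Number the $T/n_h$ heads in order of layer. Head $a$ has a frozen array $(M^a_{ij})_{j\le i\le m}$. All entries of all arrays are independent standard Gaussians, and $M$ denotes the whole collection. Given values $v^a_j\in\mathbb F_p^{n_h}$, the head outputs
$$r_i^a=\Big[v_i^a+\sigma\sum_{j\le i}\widehat M^a_{ij}v^a_j\Big]_p,\qquad \widehat M^a_{ij}=M^a_{ij}-\frac1i\sum_{l\le i}M^a_{il}.\tag{2.1}$$
This is the attention of [1], centered after causal masking so that each row sums to one. We allow any $\sigma\in[1/m,1]$, which includes the scale $(nm)^{-1/2}$.

**MixiT.** The state $h_i\in\mathbb R^n$ starts as the sum of a token embedding and a learned positional embedding. Let $N(h)=\sqrt n\,h/\|h\|$, with $N(0)=0$. Each layer splits $[W^vN(h_i)]_p$ among its heads and adds the concatenated outputs (2.1) to $h_i$. It then applies
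$$h_i\leftarrow h_i+W^D\big(\phi(W^GN(h_i))\odot W^UN(h_i)\big),$$
with SiLU activation $\phi$ and $4n$ hidden units. The prediction is $\mathrm{Softmax}(W^{\rm out}N(h_i))$. All trainable entries lie in $\mathbb F_p$.

Statements about MixiT assume that $m$ is sufficiently large and that
$$\log^2m\le n\le m,\qquad 13\le L\le m,\qquad p=\lceil C_0\log m\rceil,$$
where $C_0$ is any sufficiently large fixed constant.

**Random-mixing networks.** Our main impossibility result covers a larger class. A *random-mixing network with budget $S\ge m$* has a parameter $\theta$ from a fixed set of size at most $e^S$, and heads given by (2.1). Its value $v_i^a\in\mathbb F_p^{n_h}$ is an arbitrary fixed function of $(\theta,i,x_i,r_i^1,\dots,r_i^{a-1})$. Its output at position $i$ is an arbitrary fixed function of $(\theta,i,x_i,(r_i^a)_a)$.

When $nL\le m$, MixiT has $O(mn+n^2L)=O(mn)$ trainable entries. It is then a random-mixing network with budget
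$$S=Cpmn.\tag{2.2}$$

## 3 Tasks

In each task the data are independent of $M$, while the weights may depend on $M$ and on the data distribution in any way.

**Language Modeling.** Let $(x_i)_{i\in\mathbb Z}$ be a fixed stationary source on $[V]$, and let
$$H_k=H(x_1\mid x_{-k},\dots,x_0).$$
Thus $H_0$ is the loss of the best bigram model, and $H_\infty=\lim_kH_k$ is the entropy rate. If $q_i$ is MixiT's prediction at position $i$, its optimal log perplexity is
$$\mathcal L^*(M)=\min_{\text{weights}}\ \frac1m\sum_{i=1}^m\mathbb E_x\big[-\log q_i(x_{i+1})\big].$$

The source is *exponentially forgetting* if $I(x_1;x_{<-k}\mid x_0)\le Ce^{-ck}$. Every hidden Markov source with a finite, irreducible and aperiodic hidden chain $(z_i)$ qualifies, since this information is at most $I(z_0;z_{-k-1})$.

**Local Recall.** The input is uniform on $\{1,2\}^m$, and $1\le k<m$. For each pair with $1\le i-j\le k$, a readout map guesses $x_j$ from the final state $h_i$. The readout maps are arbitrary but are fixed before $M$ is drawn. The model *recalls a window of length $k$* if its error probability, averaged over these pairs, is at most $1/4$.

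**Copying.** The model receives a uniform prompt in $\{1,2\}^t$, where $t=\lfloor m/2\rfloor$, and continues it by greedy decoding. Its *copying capacity* $q^*(M)$ is the largest $q\le t$ for which some weights generate $x_1,\dots,x_q$ with probability at least $1/2$.

## 4 Results

**The gain over a bigram model follows a square-root law.**

**Theorem 4.1 (Square-Root Law).** *Let the source be exponentially forgetting, with $H_\infty<H_0$. For every head dimension, with probability at least $1-2/m$,*
$$c\min\Big\{1,\frac{\sqrt\eta}{\log^{3/2}m}\Big\}\ \le\ H_0-\mathcal L^*(M)\ \le\ C\min\big\{1,\sqrt\eta\,\log^{3/2}m\big\},$$
*where $c,C$ depend only on the source and $C_0$. In particular, $\mathcal L^*\to H_0$ in probability if $\eta\log^3m\to0$.*

*If $\eta/\log^3m\to\infty$, then $\mathcal L^*\to H_\infty$ in probability, for every stationary source.*

The proof, in Appendix C, combines the next theorem with the construction described after it.

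**Random attention has a blind spot that training cannot remove.** Below the transition, the network does essentially no better than an ideal predictor from which the $k$ tokens preceding the current one are hidden.

**Theorem 4.2 (Blind Spot).** *Consider a random-mixing network with budget $S$, $T\le m$ and $p\ge\max\{1,\log m\}$. Let $x=(x_1,\dots,x_{m+1})$ have any distribution. For each $i$, let the target $\xi_i$ be a function of $x$ with at most $e^u$ values, where $u\ge1$, and let the network output a distribution $q_i$ on those values. Fix $k\ge1$ and put*
$$\rho=kTp\min\{u,\,n_hp\}.$$
*With probability at least $1-e^{-S}$ over $M$, every parameter $\theta$ satisfies*
$$\frac1m\sum_{i=1}^m\mathbb E_x[-\log q_i(\xi_i)]\ \ge\ \frac1m\sum_{i=1}^mH(\xi_i\mid x_i,x_{<i-k})-C\,\frac{\sqrt{S\rho}+\rho}{m},\tag{4.1}$$
*where $C$ is an absolute constant.*

The proof is in Appendix A. It runs the same network on $K$ independent sequences. Without training, position $i$ would receive a Gaussian vector whose covariance is determined by the values in its prefix. At bounded precision, that covariance can change substantially at only $O(KTp)$ positions. Elsewhere the last few tokens barely affect it.

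Training can bias the Gaussian rows, but by only $O(S)$ nats in total, and the $K$ sequences have to share that amount. Balancing $S/K$ against $K\rho$ gives the square root.

**Positions can act as relays that cancel random attention.** Suppose several positions send their tokens on one coordinate of the value vector. A receiver hears the token it wants together with all earlier ones. We let the positions in between listen in one layer and retransmit in the next, with gains stored in their positional embeddings. The gains are chosen so that every unwanted token cancels at every receiver.

Serving $D$ sender–receiver pairs on one coordinate takes about $D^2$ gains. There are about $nL$ coordinates across the layers, and room for about $mn$ gains. Hence $D\approx\sqrt{m/L}$, and about $nLD=m\sqrt\eta$ tokens can be delivered. Appendix B proves that the equations for the gains remain well conditioned under causal masking, and implements the scheme in MixiT.

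**The effective context window is the size of the blocks divided by the sequence length.**

**Theorem 4.3 (Context Window).** *Assume $n_hnL\le cm/\log^2m$. Each of the following holds with probability at least $1-1/m$.*

1. *If $k\le c\eta/\log^3m$, then for suitable readout maps, some weights recall a window of length $k$.*
2. *If $k\ge Cn_h\eta\log^3m$, then for any given readout maps, no weights do.*

**Random attention copies more than a recurrent state of the same size.**

**Theorem 4.4 (Copying Capacity).** *If $\eta\le1$, then with probability at least $1-2/m$,*
$$\frac{c\,n\sqrt{mL}}{\log^{3/2}m}\ \le\ q^*(M)\ \le\ C\,n\sqrt{n_hmL}\,\log m .$$

A recurrent model that stores $nL$ numbers of precision $p$ can copy only $O(nLp)$ tokens [3]. MixiT exceeds this by a factor of $\sqrt{m/L}$, up to logarithms. Theorems 4.3 and 4.4 are proved in Appendices D and E. Both are tight up to logarithms when $n_h$ is polylogarithmic in $m$.

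## 5 Discussion

**Failure of MixiT need not indicate in-context reasoning.** Dong et al. propose using MixiT to test whether a task requires in-context reasoning. Consider the stationary binary source in which $x_{i+1}$ repeats $x_{i-1}$ with probability $0.9$. Here $H_0=\log2$, so MixiT is asymptotically at chance whenever $\eta\log^3m\to0$. Yet a single static shift matrix suffices to reach the entropy rate at constant width. At long context, the test can therefore fail on a task that needs no input-dependent attention.

**Larger MLPs are an expensive substitute for trained attention.** For next-token prediction on an exponentially forgetting source, Theorem 4.2 rules out any constant gain over the bigram loss when $STp\log m=o(m^2)$. If width, depth and precision are polylogarithmic, escaping the blind spot takes $m^2/\mathrm{polylog}(m)$ trainable bits, however the token-wise layers use them. This is essentially the cost of training a full attention matrix.

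**Learned positional embeddings play an essential role.** In [1] they replace rotary embeddings. In our construction they also store the corrections to the frozen matrices. If they are fixed independently of $M$, the budget falls to $\max\{m,Cpn^2L\}$. At constant depth, Theorem 4.2 then rules out a constant gain for all $n=o(m^{2/3}/\log m)$. With learned positional embeddings, $n=\widetilde O(m^{1/2})$ suffices.

## 6 Related work

**Frozen Transformers.** The closest work is [1], which defines MixiT and derives its covariance SDE at initialization. Fixed mixing matrices were studied empirically in Synthesizer [7] and FNet [8]. Zhong and Andreas [2] train only the embeddings of a random transformer. Liu, Andoni and Hsu [9] prove that sufficiently wide random transformers simulate smaller ones through their embeddings. The attention in [2, 9] still depends on the input.

**Lower Bounds for Sequence Models.** Limits on copying and retrieval are known for recurrent models [3], gated convolutions [4], causal layers with small summaries of the prefix [5], and uniform attention [6]. A Gaussian mixing matrix provides no such summary. Moreover, a bound valid for all static matrices cannot give Theorem 4.2, because shift matrices have no blind spot.

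**Advice and Online Leverage Scores.** Diluting advice about a random object over many independent instances is a technique from non-uniform cryptography; see Chung, Guo, Liu and Qian [10]. We treat the trained weights as advice about $M$. Lemma A.1 is a centered form of the determinant argument for online leverage scores of Cohen, Musco and Pachocki [11], in the integer version of Woodruff and Yasuda [12].

**Relay Networks.** Cancelling interference with relay gains comes from wireless communication [13]. Quadratically many relays are known to decouple the sender–receiver pairs of a random two-hop network [14]. We borrow this idea. The additional difficulty here is causality: a relay can help only the pairs that it lies between.

## 7 Conclusion

Random static attention is sufficient to reach the entropy rate once $n^2L$ exceeds the sequence length by logarithmic factors. Below that scale, its advantage over a bigram model decays like $\sqrt{n^2L/m}$, regardless of training.

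**Limitations and future work.** The positive results concern the existence of weights, and we do not show that gradient descent finds them. The language experiments in [1] have $n^2L\gg m$, so the blind spot does not explain the gap measured there. Our impossibility results use centered Gaussian entries and bounded precision. Other ensembles remain open, as does the exact dependence on $n_h$ in Theorems 4.3 and 4.4.

## References

[1] Y. Dong, L. Noci, M. Khodak, M. Li. Is random attention sufficient for sequence modeling? Disentangling trainable components in the transformer. arXiv:2506.01115, 2025.

[2] Z. Zhong, J. Andreas. Algorithmic capabilities of random transformers. NeurIPS, 2024.

[3] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.

[4] S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.

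[5] A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

[6] A. Altabaa, T. Schnabel, K. Tomlinson. Putting transformer theories to the test. arXiv:2610.32104, 2026.

[7] Y. Tay et al. Synthesizer: Rethinking self-attention for transformer models. ICML, 2021.

[8] J. Lee-Thorp, J. Ainslie, I. Eckstein, S. Ontañón. FNet: Mixing tokens with Fourier transforms. NAACL, 2022.

[9] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[10] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

[11] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.

[12] D. P. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS, 2022.

[13] B. Rankov, A. Wittneben. Spectral efficient protocols for half-duplex fading relay channels. IEEE J. Sel. Areas Commun., 2007.

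[14] V. I. Morgenshtern, H. Bölcskei. Crystallization in large wireless networks. IEEE Trans. Inf. Theory, 2007.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

# Appendix

## A Proof of Theorem 4.2

For $v_1,\dots,v_m\in\mathbb R^d$, let $\bar v_i$ be the mean of the first $i$ vectors, and set
$$G_i=\sum_{j\le i}(v_j-\bar v_i)(v_j-\bar v_i)^\top,\qquad G_0=0.$$
Then $G_1=0$, and for $j\ge2$,
$$G_j=G_{j-1}+(1-1/j)(v_j-\bar v_{j-1})(v_j-\bar v_{j-1})^\top.\tag{A.1}$$
Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues, with $\operatorname{pdet}0=1$. Put $\Delta_j=\log(\operatorname{pdet}G_j/\operatorname{pdet}G_{j-1})\ge0$ if the two matrices have equal rank, and $\Delta_j=\infty$ otherwise.

**Lemma A.1.** *If all $v_j\in\mathbb F_p^d$ and $p\ge\max\{1,\log m\}$, then $\sum_j\min\{\Delta_j,1\}\le Cdp$.*

*Proof.* Assume $d\le m$, since otherwise the claim is trivial. Multiplying the vectors by $2^p$ leaves each $\Delta_j$ unchanged and makes their entries integers of size at most $4^p$.

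The range of $G_{j-1}$ is spanned by the vectors $v_l-v_1$ with $l<j$, and it contains $\bar v_{j-1}-v_1$. Let $j_1<\dots<j_r$, with $r\le d$, be the indices at which the rank grows. At such an index, (A.1) and a Schur complement give
$$\operatorname{pdet}G_j=(1-1/j)\operatorname{dist}(v_j-v_1,\operatorname{range}G_{j-1})^2\operatorname{pdet}G_{j-1}.$$
The product of these $r$ squared distances is the Gram determinant of the linearly independent integer vectors $v_{j_1}-v_1,\dots,v_{j_r}-v_1$. It is therefore at least $1$. Since $\operatorname{tr}G_m\le m^216^p$,
$$2^{-r}\exp\Big(\sum_{\Delta_j<\infty}\Delta_j\Big)\le\operatorname{pdet}G_m\le(m^216^p)^r .$$
Take logarithms, and add $r$ for the remaining indices. ∎

**Lemma A.2.** *Let $G\succeq G'\succeq0$ have the same range, with $D=\log(\operatorname{pdet}G/\operatorname{pdet}G')\le1/4$. Then every law $P$ satisfies*
$$\mathrm{KL}(P\,\|\,\mathcal N(0,G'))\le2\,\mathrm{KL}(P\,\|\,\mathcal N(0,G))+D.$$

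*Proof.* Write $P_0=\mathcal N(0,G)$, $Q=\mathcal N(0,G')$ and $f=dP_0/dQ$. We may assume $\mathrm{KL}(P\|P_0)<\infty$. By the Donsker–Varadhan inequality,
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P_0)+\mathbb E_P\log f\le2\,\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}f.$$
Let $1+\lambda_l$ be the eigenvalues of $G$ relative to $G'$ on their common range. Then $\lambda_l\ge0$ and $\sum_l\lambda_l\le e^D-1<0.3$. A Gaussian integral gives
$$\log\mathbb E_{P_0}f=-\tfrac12\sum_l\log(1-\lambda_l^2)\le\sum_l\lambda_l^2\le(e^D-1)^2\le D.\qquad∎$$

*Proof of Theorem 4.2.* Suppose that, with probability greater than $e^{-S}$, some parameter violates (4.1). Draw $M$ conditioned on this event, and let $\theta$ be the first violating parameter in a fixed ordering. We show that (4.1) holds in expectation under this joint law, which is a contradiction.

**Step 1: the total effect of training.** Let $\gamma$ denote standard Gaussian measure in the appropriate dimension. Given $\theta=\vartheta$, the law of $M$ has density at most $e^S/\Pr(\theta=\vartheta)$ with respect to $\gamma$. Hence
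$$\mathbb E\,\mathrm{KL}(P_{M\mid\theta}\|\gamma)\le S+H(\theta)\le2S.$$
Order the rows $M_i^a=(M^a_{ij})_{j\le i}$ first by position $i$ and then by head $a$. Let $s_{i,a}$ be the expected divergence from $\gamma$ of the law of $M_i^a$, given $\theta$ and all earlier rows. The chain rule gives
$$\sum_{i,a}s_{i,a}\le2S.\tag{A.2}$$

**Step 2: many inputs.** Let $X$ consist of $K$ independent copies of $x$, independent of $(M,\theta)$. Run the network on each copy with the same $M$ and $\theta$. Stack the values into vectors $v_j^a\in\mathbb F_p^{Kn_h}$, and define $G_i^a$ and $\Delta_i^a$ from them. The stacked output of head $a$ is
$$R_i^a=[v_i^a+\sigma Y_i^a]_p,\qquad Y_i^a=\sum_{j\le i}M^a_{ij}(v_j^a-\bar v_i^a).$$
By causality, $v_1^a,\dots,v_i^a$ are functions of $X$, $\theta$ and the rows preceding $M_i^a$.

Put $t(i)=\max\{i-k-1,0\}$ and $D_i^a=\sum_{t(i)<j\le i}\Delta_j^a$. Call head $a$ *loud at $i$* if $D_i^a>1/4$, and let $\Lambda_i$ be the set of such heads. Each $j$ occurs in at most $k+1$ of these sums, and there are $T/n_h$ heads. Lemma A.1 therefore gives, for every outcome,
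$$\sum_{i,a}\min\{D_i^a,1\}\le CkKTp,\qquad\sum_i|\Lambda_i|\le CkKTp.\tag{A.3}$$

**Step 3: heads that are not loud.** Fix $i$, and let
$$Z_i=(\theta,M_{<i},X_{\le t(i)},X_i),$$
where $M_{<i}$ contains the rows of all heads at earlier positions. The law $Q^a=\mathcal N(0,G^a_{t(i)})$ is determined by $Z_i$. Set $\widetilde Y_i^a=Y_i^a$ for $a\notin\Lambda_i$. For $a\in\Lambda_i$, let $\widetilde Y_i^a$ be a fresh sample from $Q^a$. These variables are used only in the analysis and do not alter the network.

Let $\mathcal F_a$ be generated by $X$, $\theta$, the rows preceding $M_i^a$, and $\widetilde Y_i^{<a}$. It determines $v^a_1,\dots,v^a_i$, and hence whether $a$ is loud. Since $X$ and the fresh randomness are independent of $(M,\theta)$, the law of $M_i^a$ given $\mathcal F_a$ is the conditional law from Step 1.

If $a$ is loud, the conditional law of $\widetilde Y_i^a$ is $Q^a$. Otherwise $\widetilde Y_i^a$ is the image of $M_i^a$ under an $\mathcal F_a$-measurable linear map that sends $\gamma$ to $\mathcal N(0,G_i^a)$. Data processing and Lemma A.2 then yield
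$$\mathbb E\,\mathrm{KL}\big(P_{\widetilde Y_i^a\mid\mathcal F_a}\,\|\,Q^a\big)\le2s_{i,a}+\mathbb E\min\{D_i^a,1\}.$$
The field $\mathcal F_a$ determines $(X,Z_i,\widetilde Y_i^{<a})$. By the chain rule and convexity of divergence,
$$I(X;\widetilde Y_i\mid Z_i)\le\mathbb E\,\mathrm{KL}\Big(P_{\widetilde Y_i\mid X,Z_i}\,\Big\|\bigotimes_aQ^a\Big)\le\sum_a\big(2s_{i,a}+\mathbb E\min\{D_i^a,1\}\big).\tag{A.4}$$

**Step 4: loud heads.** Let $\Xi_i$ collect the $K$ targets at position $i$, and let $R_i=(R_i^a)_a$. We bound $I(\Xi_i;R_i\mid Z_i,\widetilde Y_i)$ in two ways.

On the event $\Lambda_i=\emptyset$, the vector $R_i$ can be computed head by head from $(Z_i,\widetilde Y_i)$. Revealing whether this event occurs bounds the information by $\log2+Ku\Pr(\Lambda_i\ne\emptyset)$.

In every case, $R_i$ can be computed from $(Z_i,\widetilde Y_i)$ and the list $(a,R_i^a)_{a\in\Lambda_i}$. There are at most $m$ heads, so this list has a prefix-free encoding with $1+CKn_hp|\Lambda_i|$ bits. Together, the two bounds give
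$$I(\Xi_i;R_i\mid Z_i,\widetilde Y_i)\le1+CK\min\{u,n_hp\}\,\mathbb E|\Lambda_i|.\tag{A.5}$$

**Step 5: the loss.** Since $\Xi_i$ is a function of $X$, the quantity $I(\Xi_i;R_i\mid Z_i)$ is at most the sum of the left sides of (A.4) and (A.5). Using (A.2), (A.3) and $S\ge m$,
$$\sum_iI(\Xi_i;R_i\mid Z_i)\le5S+CK^2\rho.$$
The product of the $K$ predictions at position $i$ is a distribution for $\Xi_i$ that is determined by $(Z_i,R_i)$. Cross entropy is at least entropy, so
$$K\,\mathbb E[-\log q_i(\xi_i)]\ge H(\Xi_i\mid Z_i,R_i)=K\,H(\xi_i\mid x_i,x_{<i-k})-I(\Xi_i;R_i\mid Z_i).$$
Sum over $i$, divide by $Km$, and take $K=\lceil\sqrt{S/\rho}\,\rceil$. This proves (4.1) in expectation. ∎

## B Routing with Relays

### B.1 Solving for the gains

Let $\mathcal R\subseteq[m]$ be a set of relays. Let $\mathcal P$ be a set of pairs $(i,j)$ with $j<i$, each having $N_{ij}=|\mathcal R\cap(j,i)|\ge1$. Define the *load*
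$$\kappa=\max_{r\in\mathcal R}\ \sum_{(i,j)\in\mathcal P:\ j<r<i}\frac1{N_{ij}}.$$

**Lemma B.1.** *There is an absolute constant $c_1>0$ with the following property. Let $M,M'$ be the arrays of two different heads, and suppose $\kappa\le c_1/\log^3m$. With probability at least $1-m^{-4}$, for every $b\in\mathbb R^{\mathcal P}$ there is $\alpha\in\mathbb R^{\mathcal R}$ with $\|\alpha\|\le2\|b\|$ and*
$$\sum_{r\in\mathcal R\cap(j,i)}\widehat M'_{ir}\,\alpha_r\,\widehat M_{rj}=b_{ij}\qquad\text{for all }(i,j)\in\mathcal P.$$

*Proof.* Define the $\mathcal P\times\mathcal R$ matrix
$$\Gamma_{(i,j),r}=\mathbf 1\{j<r<i\}\,\widehat M'_{ir}\widehat M_{rj}/\sqrt{N_{ij}}.$$
It suffices to prove $\Gamma\Gamma^\top\succeq I/4$, for then the least-norm solution of $\Gamma\alpha=(b_{ij}/\sqrt{N_{ij}})$ works.

Let $\lambda=5\sqrt{\log m}$. Define $\Gamma^\circ$ in the same way from the uncentered entries, replacing by zero each entry of $M$ or $M'$ whose size exceeds $\lambda$. The truncated entries are independent and symmetric, with variance $\nu\ge0.99$. Column $r$ of $\Gamma^\circ$ involves only row $r$ of $M$ and column $r$ of $M'$. The columns are therefore independent. Their squared norms are at most $\lambda^4\kappa$, and $\mathbb E\,\Gamma^\circ\Gamma^{\circ\top}=\nu^2I$.

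We use the matrix Chernoff bound [15, Theorem 1.1]. If independent positive semidefinite $d\times d$ matrices have norm at most $B$, and their sum has expectation $\mu I$, then the sum has an eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8B)}$. Here $d\le m^2$. For small $c_1$, we get $\Gamma^\circ\Gamma^{\circ\top}\succeq0.49I$ except with probability $m^{-5}$.

Except with a further probability $m^{-5}$, all entries of $M$ and $M'$ have size at most $\lambda$, and the mean of each row $i$ has size at most $\lambda/\sqrt i$. On this event, for $j<r<i$,
$$|\widehat M'_{ir}\widehat M_{rj}-M'_{ir}M_{rj}|\le3\lambda^2/\sqrt r.$$
Thus $\|\Gamma-\Gamma^\circ\|_F^2\le9\lambda^4\kappa\sum_{r\le m}1/r\le0.01$ for small $c_1$. It follows that $\|\Gamma^\top y\|\ge0.6\|y\|$ for all $y$. ∎

### B.2 Implementation in MixiT

A *schedule* is fixed before $M$ is drawn. It has $J=\lfloor(L-1)/4\rfloor\ge\max\{3,L/8\}$ stages, at most $n/40$ channels, and at most $n/40$ output registers. For each stage and channel, it names three disjoint sets of positions: senders, relays and receivers. Each receiver is assigned one earlier sender and one register.

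The schedule is *valid* if the following conditions hold.

1. Each position appears in at most three stages and is never assigned the same register twice.
2. In each stage and channel, a receiver $i$ and a sender $j<i$ have a relay between them, unless $j$ is assigned to $i$.
3. In each stage and channel, the receiver–sender pairs that have a relay between them have load at most $c_1/\log^3m$.

**Lemma B.2.** *For a valid schedule, with probability at least $1-1/m$ there are MixiT weights with the following property. On every input, each register of each final state holds the token of its assigned sender, or $0$ if it has none, to within $1/m$.*

*Suppose also that there are $O(1)$ registers and that each position has a label from a set of size $O(1)$. Then the logits can be made to equal, to within $1/m$, any prescribed function bounded by $m$ of the label, the current token and the delivered tokens.*

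*Proof.* We first work in an ideal network without rounding or normalization. Its values are affine forms of the state, and each MLP unit computes $\mathrm{ReLU}(f)\,g$ for affine forms $f,g$. An affine form takes one unit. A product $fg=\mathrm{ReLU}(f)g-\mathrm{ReLU}(-f)g$ takes two.

**Layout.** The token embedding stores $x_i\in[V]$ in one coordinate. The positional embedding has three slots, one for each stage in which the position appears. A slot holds the stage number in binary and three vectors indexed by channel: sender indicators $e$, relay gains $g$ and receiver gains $\beta$. An entry is zero when the position does not have that role.

We also reserve the output registers and seven scratch vectors $\tilde e,\tilde g,\tilde\beta,y,z,y',z'$, all initially zero. With the label, the logits and one constant coordinate, this uses at most $17n/40+O(\log m)\le n$ coordinates.

**One stage.** Stage $\tau$ takes four layers. Sublayers that are not mentioned have zero weights.

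1. The MLP copies the slot for stage $\tau$, if there is one, into $\tilde e,\tilde g,\tilde\beta$. Its gate is $\mathrm{ReLU}(1-\delta)$, where $\delta$ is the Hamming distance from the stored stage number to $\tau$. This distance is affine in the stored bits.
2. The MLP writes $y=x_i\tilde e$.
3. Attention mixes $y$ into the coordinates $z$. The MLP writes $y'=\tilde g\odot z$.
4. Attention mixes $y+y'$ into $z'$. The MLP adds each coordinate of $\tilde\beta\odot z'$ to its register, and subtracts the contents of all scratch coordinates.

For step 4 we require that the register depend only on the stage and channel, and we include this in the definition of a schedule. Each MLP uses at most $9n/40$ units.

Fix a stage and a channel. Let $M$ and $M'$ be the arrays acting on its coordinates of $z$ and $z'$. They belong to different layers. Write the relay gains as $\alpha_r/\sigma$. Since the three roles are disjoint, receiver $i$ obtains
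$$\sigma\sum_{\text{senders }j<i}\Big(\widehat M'_{ij}+\sum_{\text{relays }r\in(j,i)}\widehat M'_{ir}\alpha_r\widehat M_{rj}\Big)x_j .$$
Apply Lemma B.1 to the pairs in condition 3, with $b_{ij}=0$ for assigned pairs and $b_{ij}=-\widehat M'_{ij}$ for the others. By condition 2, only the assigned sender $j$ remains. The receiver gain $1/(\sigma\widehat M'_{ij})$ recovers $x_j$ exactly.

Take a union bound over the at most $m^2$ stage–channel pairs. This does not require different channels to use different heads. Require also that all off-diagonal centered entries, of which there are at most $m^4$, have size between $m^{-7}$ and $m$. Each is Gaussian with variance in $[1/2,1]$, so the total failure probability is at most $1/m$. All coefficients and states are then polynomially bounded in $m$.

**Logits.** Under the additional hypothesis, one linear form encodes the label, the current token and the registers injectively as an integer in a bounded range. Piecewise linear interpolation computes the desired logits with $O(1)$ units of the last MLP. The unembedding reads them.

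**Normalization, SiLU and rounding.** Choose $U=m^{O(1)}$ so that all ideal coefficients and state norms are at most $U/2$. Store a number $B\gg U$ in the constant coordinate. For $h=(B,h')$ with $\|h'\|\le U$,
$$\frac B{\sqrt n}N(h)=(B,h')\big(1+O(U^2/B^2)\big).$$
Linear forms of $N(h)$ therefore approximate affine forms of $h'$. Also $|\phi(Bs)/B-\mathrm{ReLU}(s)|\le1/B$ for all real $s$.

Given any constant $C_2$, take $B$, and then $2^p$, to be sufficiently large powers of $m$. On such states, each actual sublayer, with weights rounded to $\mathbb F_p$, is within $\varepsilon=m^{-C_2}$ of its ideal version. It leaves unchanged every coordinate that it does not write.

These errors do not multiply across stages. The stored data are rounded once and never overwritten. The scratch coordinates have size at most $\varepsilon$ after each stage, because the ideal last step clears them whatever they contain. No ideal stage reads the output registers. Finally, a stage consists of eight ideal sublayers, each Lipschitz on these states with constant $m^{O(1)}$, where the exponent is independent of $C_2$.

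Each stage thus adds at most $m^{O(1)}\varepsilon$ to the register error. Since $J\le m$, a large enough $C_2$ keeps all states within the bound $U$ and gives the stated accuracy. ∎

### B.3 Delivering the preceding tokens

**Lemma B.3.** *Let $k\le w\le R\le m$ be positive integers with $w\le n/80$ and $R^2\ge km\log^3m/(c_1J)$. There is a valid schedule with $k$ registers that serves every position $i=sR+o\le m$ with $s\ge1$ and $1\le o\le w$. It delivers $x_{i-d}$ to register $(o-d)\bmod k$, for $d=1,\dots,k$. At least $(w/R)(m-R)$ positions are served.*

*Proof.* Index the channels by $\ell\in\{1-k,\dots,w-1\}$, and let channel $\ell$ use register $\ell\bmod k$. For each $s\ge1$, put the following *group* in stage $s\bmod J$ and channel $\ell$, omitting positions above $m$:

- the sender $sR+\ell$;
- the receivers $sR+o$ with $1\le o\le w$ and $1\le o-\ell\le k$, all assigned to that sender;
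- the $R$ relays in $((s+1)R,(s+2)R]$.

A position in $(sR,(s+1)R]$ appears only in stages $s-1$, $s$ and $s+1$ modulo $J$. Each receiver uses $k$ consecutive channels, hence distinct registers. This gives condition 1.

Fix a stage and a channel, and number its groups in order. Within a group, the sender precedes the receivers, which precede the relays. Since $J\ge3$ and $k\le R$, the relays precede the next sender. A sender in group $f$ and a receiver in group $g>f$ therefore have exactly $R(g-f)$ relays between them. This gives condition 2.

The load at a relay in group $e$ is at most $\sum_{f\le e<g}k/(R(g-f))$. Each difference $\delta=g-f$ occurs at most $\delta$ times, and $\delta\le m/(JR)$. The load is thus at most $km/(JR^2)$, which gives condition 3.

The served positions are the first $w$ in each block of $R$ after the first block, which gives the count. ∎

## C Proof of Theorem 4.1

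**Upper bound on the gain.** The gain is always at most $\log V$, so assume $\eta\le1$. Then $nL\le m$, and (2.2) gives $S\le Cmn\log m$. Choose $k=\lceil C\log m\rceil$ large enough that exponential forgetting gives
$$H(x_{i+1}\mid x_i,x_{<i-k})\ge H_0-1/m\qquad\text{for all }i.$$
Apply Theorem 4.2 with $\xi_i=x_{i+1}$, so that $\rho\le CnL\log^2m$. Then $\sqrt{S\rho}/m\le C\sqrt\eta\log^{3/2}m$. Since $n\ge\log^2m$, we also have $\rho/m+1/m\le C\eta\le C\sqrt\eta$. This proves the upper bound with probability at least $1-e^{-S}$.

**Lower bound on the gain.** Fix $k\ge1$ and apply Lemma B.3 with
$$R=\max\Big\{k,\Big\lceil\sqrt{km\log^3m/(c_1J)}\Big\rceil\Big\},\qquad w=\min\{R,\lfloor n/80\rfloor\}.\tag{C.1}$$
For large $m$ we have $k\le w$, $R=o(m)$, and
$$w/R\ge c\min\{1,\sqrt\eta/\log^{3/2}m\},$$
where $c$ depends on $k$.

Label each position by whether it is served and, if so, by $o\bmod k$. At served positions, predict with the source's conditional law given $x_{i-k},\dots,x_i$. Elsewhere, use its conditional law given $x_i$. Mix each prediction with the uniform law at weight $1/m$, so that the logits are $O(\log m)$. Lemma B.2 gives, with probability at least $1-1/m$,
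$$\mathcal L^*(M)\le H_0-\frac wR\Big(1-\frac Rm\Big)(H_0-H_k)+\frac4m.\tag{C.2}$$
Choose $k$ with $H_k<H_0$. Since $w/R\ge cm^{-1/2}$, the last term is negligible and the lower bound follows.

**The entropy rate.** The bound (C.2) uses only stationarity. If $\eta/\log^3m\to\infty$, then for each fixed $k$ we eventually have $w=R$. Hence $\mathcal L^*\le H_k+o(1)$ with probability tending to one. Every causal predictor has loss at least $H_\infty$. Letting $k\to\infty$ completes the proof. ∎

## D Proof of Theorem 4.3

There are at least $km/2$ pairs with $1\le i-j\le k$.

For part 1, use (C.1). The hypotheses, with $c$ small, give $R\le n/80$, so $w=R$. By Lemmas B.2 and B.3, rounding the appropriate register recovers $x_j$ whenever $i>R$. The choice of register does not depend on $M$. At most $Rk\le mk/80$ pairs remain, so the average error is below $1/4$.

For part 2, let $\xi_i$ be the tuple of tokens $x_j$ with $1\le i-j\le k$, and take $u=k$. These tokens are uniform and independent given $(x_i,x_{<i-k})$. Let $q_i$ be the product law that gives probability $3/4$ to each guess.

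If the average error is at most $1/4$, the average log loss per pair is at most
$$\tfrac34\log\tfrac43+\tfrac14\log4<\log2-0.1.$$
Outside an event of probability $e^{-S}$, Theorem 4.2 then implies
$$k/20\le C(\sqrt{S\rho}+\rho)/m,\qquad\rho\le kTn_hp^2.$$
The assumption $n_hT\le cm/\log^2m$ makes $C\rho/m\le k/40$. Therefore
$$k\le CSTn_hp^2/m^2\le Cn_h\eta\log^3m.$$
Enlarging the constant in the statement proves part 2. ∎

## E Proof of Theorem 4.4

**Lower bound.** Set
$$w=\lfloor n/40\rfloor,\qquad R=\lfloor m/(5J)\rfloor,\qquad D=\Big\lfloor\sqrt{c_1R/\log^3m}\Big\rfloor,\qquad q=JwD.$$
Since $\eta\le1$ and $n\ge\log^2m$, we have $L\le m/\log^4m$. Thus $D\ge1$, and
$$cn\sqrt{mL}/\log^{3/2}m\le q\le m/5.$$

Assign sender $j$ to receiver $t-1+j$, for $j\le q$. Give $D$ of these pairs to each stage and channel, and use a single register. Choose $J$ disjoint blocks of $R$ positions in $(m/5,t)$, and let block $\tau$ serve as the relays on all channels of stage $\tau$.

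Each position appears in at most one stage, and the load is $D^2/R$, so the schedule is valid. By Lemma B.2, position $t-1+j$ can be made to predict $x_j$ on every input. Greedy decoding then copies $x_1,\dots,x_q$.

**Upper bound.** Fix $\theta$ and $q\le t$. Let $\pi_\theta(M)$ be the probability, over the prompt, of copying $q$ tokens correctly. Draw $M$ from its Gaussian law and run the network on $K$ independent prompts, stacking values as in Appendix A. For $i>t$,
$$Y_i^a=\zeta_i^a+\Big(\sum_{j\le t}\widehat M^a_{ij}\Big)\bar v_t^a+\sum_{t<j\le i}\widehat M^a_{ij}v_j^a,\qquad\zeta_i^a=\sum_{j\le t}M^a_{ij}(v_j^a-\bar v_t^a).$$

Condition on the prompts and on all rows at positions up to $t$. The vectors $\zeta_i^a$ are then independent, with laws $\mathcal N(0,G_t^a)$. Because $\sum_{j\le t}(v_j^a-\bar v_t^a)=0$, they are also independent of the sums $\sum_{j\le t}M^a_{ij}$ and of the entries $M^a_{ij}$ with $j>t$. Those variables determine the remaining coefficients in the display.

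The conditional law of the $K$ continuations therefore depends only on a summary $\Sigma$, consisting of $(\bar v_t^a,G_t^a)_a$ and the first generated token of each run. The entries of $t\bar v_t^a$ and $tG_t^a$ lie in $4^{-p}\mathbb Z$ and have size at most $m^24^p$. Hence $\Sigma$ takes at most $\exp(CK^2n_hTp)$ values.

Let $P_s$ be the law of the continuations when $\Sigma=s$. The correct continuations $\Xi$ are uniform on a set of size $2^{Kq}$, so
$$\mathbb E_M\,\pi_\theta(M)^K=\mathbb E\,P_\Sigma(\Xi)\le\sum_s\mathbb E\,P_s(\Xi)\le2^{-Kq}\exp(CK^2n_hTp).$$
Markov's inequality and a union bound over $\theta$ give
$$\Pr\big(\max_\theta\pi_\theta(M)\ge\tfrac12\big)\le\exp\big(S+CK^2n_hTp-Kq\log2\big).$$

Take $K=\lceil\sqrt{S/(n_hTp)}\,\rceil$, noting that $S\ge n_hTp$ by (2.2). The right side is at most $e^{-S}$ for
$$q=\big\lceil C\sqrt{Sn_hTp}\,\big\rceil=O\big(n\sqrt{n_hmL}\,\log m\big).$$
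If this $q$ exceeds $t$, the claimed bound is trivial. Otherwise it follows because copying more than $q$ tokens requires copying the first $q$. ∎
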